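# Minimax-Optimal Safe Learning on Arbitrary State Spaces with Finitely Many Unknown Disturbance Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning that must be safe in every episode, in systems whose randomness comes from $N$ unknown probability laws. The state and disturbance spaces are arbitrary. The reward and the $m$ safety costs are arbitrary bounded functions of the whole trajectory. We assume no smoothness, linearity, monotonicity or finite support. Let $D$ be the logarithm of the number of action sequences in an episode, and let $C=N(D+\ln(m+1))$. Given a baseline policy with safety margin $\gamma$, we obtain zero constraint violation with high probability and regret $\tilde{\mathcal O}(\sqrt{CK}/\rho+C/(\gamma\rho))$ over $K$ episodes, where $\rho$ is the unknown best margin. Without a baseline, we obtain regret $\tilde{\mathcal O}(\sqrt{CK}/\rho)$ and total violation $\tilde{\mathcal O}(C/\rho)$, with no cancellation between episodes. Lower bounds match these rates up to logarithmic factors. The algorithm rehearses a primal-dual method on stored disturbances and executes only averaged policies whose safety it has certified.

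## 1 Introduction

A reinforcement learning (RL) agent that controls a physical system has to respect safety requirements while it is still learning. The usual model is the constrained Markov decision process (CMDP) [2]. For tabular CMDPs, Liu, Zhou, Kalathil, Kumar and Tian [1] showed that $\tilde{\mathcal O}(\sqrt K)$ regret is compatible with zero violation if a strictly safe policy is known, and with bounded violation otherwise.

The applications behind that work, such as vehicles and power systems, differ from the tabular model in two ways. Their states are continuous, and what is unknown is often the distribution of a disturbance such as wind or demand. Their safety requirements also concern whole trajectories, such as the probability of ever leaving a safe region.

The confidence bounds used in [1] hold for all policies at once, and the empirical model has no such accuracy here. Suppose that an atomless disturbance is observed, after which the agent picks a cost of $0$ or $1$. A policy that picks $0$ only at previously observed values has empirical cost $0$ and true cost $1$, however much data has been collected. This leads to the following question.

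**Can an agent learn safely, at the optimal rate, with no assumption on the state space, the disturbance distributions or the form of the bounded reward and costs?**

We show that it can, provided that the disturbances are observed and come from finitely many unknown laws. The rate is set by the number $N$ of laws and the logarithm $D$ of the number of action sequences. With $H$ steps and $A$ actions, $D=H\ln A$. The number of states plays no role. As in [1], we treat two cases.

1. **Zero violation.** Given a strictly safe baseline, the OptPess-Rehearsal algorithm is safe in every episode and has regret $\tilde{\mathcal O}(\sqrt{CK}/\rho+C/(\gamma\rho))$ against all safe history-dependent policies. Both terms are necessary.
2. **Bounded violation.** With no baseline and no knowledge of $\rho$, the same algorithm has regret $\tilde{\mathcal O}(\sqrt{CK}/\rho)$ and violation $\tilde{\mathcal O}(C/\rho)$. Both bounds are again tight.

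**Table 1.** Regret and violation, without logarithmic factors. Tabular rows have $S$ states and returns in $[0,H]$. General rows have returns in $[0,1]$. For OptPess-PrimalDual, $\gamma$ is a margin known to be attainable.

| Algorithm | Model | Regret | Violation |
|---|---|---|---|
| OptPess-LP [1] | tabular | $\frac{H^3\sqrt{S^3AK}}{\gamma}+\frac{H^5S^3A}{\gamma^2\wedge\gamma}$ | $0$ |
| OptPess-PrimalDual [1] | tabular | $\frac{H^3\sqrt{S^3AK}}{\gamma}+\frac{H^5S^3A}{\gamma^2}$ | $\frac{H^5S^3A}{\gamma^2}$, with cancellation |
| DOPE+ [5] | tabular | $\frac{H^{2.5}S\sqrt{AK}}{\gamma}+\frac{H^5S^3A}{\gamma^2}$ | $0$ |
| MA-OPS [7] | tabular, adversarial rewards | $\frac{H^3S\sqrt{AK}}{\rho}+\frac{H^5S^3A}{\gamma\rho}$ | $0$ |
| **Theorem 3.1** | tabular | $\frac{H^3\sqrt{SAK}}{\rho}+\frac{H^5SA}{\gamma\rho}$ | $0$ |
| **Theorem 3.1** | general | $\frac{\sqrt{CK}}{\rho}+\frac{C}{\gamma\rho}$ | $0$ |
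| **Theorem 4.1** | general | $\frac{\sqrt{CK}}{\rho}$ | $\frac C\rho$ |

Optimality refers to the general model. We do not claim the best power of $H$ for tabular models with additive costs, where the leading term of DOPE+ can be smaller if $H>S$. The algorithm runs in polynomial time in the tabular case, but not in general.

### 1.1 Related work

**Constrained RL.** Efroni et al. [3] obtained $\sqrt K$ regret and violation for tabular CMDPs. The zero-violation bound of [1] was sharpened in [4, 5] and extended to linear MDPs in [8]. Stradi et al. [6] allowed adversarial rewards and learned a baseline when none is given. Zuo and Stradi [7] identified the margin dependence $\sqrt K/\rho+1/(\gamma\rho)$ in that tabular setting. Online sample complexity is studied in [9], and chance constraints in [10]. These works use finite state spaces or linear structure.

**Known dynamics with unknown distributions.** The regret bounds of Wan et al. [11] grow with the support size or effective dimension of the disturbance. Alharbi et al. [12] assume regular optimal value functions. Sparse sampling [18] and the bounds of Pla et al. [13] avoid dependence on the size of the state space and the context space, respectively, but use a sampling oracle.

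The closest online model is unconstrained semi-bandit stochastic optimization [14]. Its known $\sqrt K$ bounds require monotonicity, finite support or a level-set condition [14–17]. We know of no earlier $\sqrt K$ bound that is polynomial in $N$ and $D$ in our generality, even without constraints.

**Techniques.** We build on the following ideas:

- replaying stored samples from queues [20], and doubling visit counts [21];
- common random numbers [19] and randomized truncation [24];
- exponential weights at each state [22], with the log-sum-exp recursion used on game trees [23];
- the fixed-share update [25];
- mixing with a baseline [1, 6], and first searching for a baseline with a larger margin [7].

The main new ingredient is a policy update that is valid at all histories and consumes samples no faster than safe episodes supply them (Lemmas 5.1 and 5.3). Our lower bounds combine grouped bandit instances, as in [26], with margin constructions like those of [7].

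## 2 Problem formulation

An episode has $H$ steps with finite action sets $\mathcal A_1,\dots,\mathcal A_H$. Let $D:=\sum_h\ln|\mathcal A_h|>0$. Disturbances take values in a measurable space $\Xi$, on which $P_1,\dots,P_N$ are unknown probability laws.

At step $h$ the agent knows the history $x_h=(a_1,\xi_1,\dots,a_{h-1},\xi_{h-1})$, where $x_1$ is empty. It chooses $a_h\in\mathcal A_h$ and observes a fresh draw
$$\xi_h\sim P_{\iota(x_h,a_h)},$$
where $\iota$ is a known measurable map into $[N]$. The reward $r(z)$ and costs $c_1(z),\dots,c_m(z)$ are known measurable $[0,1]$-valued functions of the trajectory $z=x_{H+1}$. Unknown noisy rewards and costs are covered by including their observed values in the disturbance. The thresholds $\tau_j\in[0,1]$ are known.

A policy $\pi(a\mid x)$ is any measurable randomized rule. We write $V^\pi(g):=\mathbb E_\pi[g(z)]$. Drawing one of finitely many policies before the episode is again a policy, obtained by conditioning that draw on the actions taken so far. Values are linear under such mixtures. Define
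$$\operatorname{mar}(\pi):=\min_{j\in[m]}\big(\tau_j-V^\pi(c_j)\big),\qquad \rho:=\sup_\pi\operatorname{mar}(\pi).$$
A policy is *safe* if $\operatorname{mar}(\pi)\ge0$. Let $V^*$ be the supremum of $V^\pi(r)$ over safe policies.

**Assumption 2.1.** $\rho>0$.

The agent does not know $\rho$. It executes $\pi^1,\dots,\pi^K$, where $K\ge2$, and is judged by
$$Reg(K;r):=\sum_{k=1}^K\big(V^*-V^{\pi^k}(r)\big)_+,\qquad Reg(K;c):=\sum_{k=1}^K\big(-\operatorname{mar}(\pi^k)\big)_+ .$$

**Zero constraint violation case.** The agent is given $\pi^0$ and $\gamma>0$ with $\operatorname{mar}(\pi^0)\ge\gamma$. It must have $Reg(K;c)=0$ with probability at least $1-\delta$.

**Bounded constraint violation case.** No safe policy is given. With probability at least $1-\delta$, $Reg(K;c)$ must be bounded independently of $K$.

Throughout, $C:=N(D+\ln(m+1))$, and $\tilde{\mathcal O}$ hides fixed powers of $\log(CHK/(\rho\delta))$.

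**Remarks.** The model includes the following.

* *Control systems.* Let $s_{h+1}=\Psi_h(s_h,a_h,\xi_h)$ on any state space, with known measurable $\Psi_h$ and i.i.d. disturbances. Then $N=1$. Indicator costs express chance constraints and finite-horizon temporal specifications.
* *Tabular CMDPs with bounded observations.* Use one law for each $(s,a,h)$, generating the next state, reward and costs. An extra step with a single action draws the initial state. Then $N=SAH+1$ and $D=H\ln A$. Rescaling by $H$ gives our tabular row in Table 1.
* *Semi-bandit stochastic optimization.* Adaptively probing $n$ independent variables gives $N=n+1$ and $D=\mathcal O(n\log n)$. Take $c_1=0$ and $\tau_1=\gamma=1$. Theorem 3.1 then gives regret $\tilde{\mathcal O}(n\sqrt K)$ for every objective in $[0,1]$ and all distributions.

## 3 Zero constraint violation case

The main routine, Rehearse, approximately solves a min-max problem. It receives at most $m+1$ trajectory losses $f_j$, $j\in\mathcal J$, with values in $[0,1]$. It also receives a number of rounds $T\ge2$ and a confidence level $\delta$. Set
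$$F(\pi):=\max_{j\in\mathcal J}V^\pi(f_j),\qquad F^*:=\inf_\pi F(\pi).$$
Its parameters are
$$\bar N:=N(1+\lfloor\log_2H\rfloor),\quad L:=\log_2\frac{8\bar NHT}{\delta},\quad Z:=L+\ln(m+1),$$
$$\eta:=\sqrt{\frac{D}{\bar NT}},\quad \beta:=\sqrt{\frac{\bar NLZ}{T}},\quad R:=4L\sqrt{\bar N(D+Z)T}+16\bar NL .$$
Its error bound will be
$$\Gamma(T,\delta):=6LR=\mathcal O\big(L^3(\sqrt{CT}+C)\big).\tag{1}$$
Rehearsed policies carry a subscript, $\pi_t$, and need not be safe.

**Buffers.** There are $\bar N$ first-in first-out buffers $b=(i,l)$, with $i\in[N]$ and $0\le l\le\lfloor\log_2H\rfloor$. A *packet* of buffer $(i,l)$ consists of $2^l$ samples.

Suppose that $(x,a)$ triggers the $q$-th draw from $P_i$ in its episode, where $2^l\le q<2^{l+1}$. We say that this step *uses* the buffer $b(x,a):=(i,l)$. In a simulation, the step reads entry $q-2^l+1$ of a packet of that buffer.

In a real episode, the $q$-th draw from $P_i$ is appended to buffer $(i,\lceil\log_2q\rceil)$, if that buffer exists. An episode that uses $(i,l)$ makes at least $2^l$ draws from $P_i$. It therefore adds at least half a packet to $(i,l)$.

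Each round contains one simulated episode, called a *rollout*. Let $n_t(b)$ count the rollouts before round $t$ that requested $b$. Let $\kappa_t(b)$ be the largest power of two in $[8L,n_t(b)]$, or $0$ if there is none. Set $p_t(b):=\kappa_t(b)/T\in[0,1)$.

**Optimistic policy update.** Split each loss into nonnegative stage losses, $f_j(z)=\sum_{h=1}^Hy_j(x_{h+1})$. Any splitting will do, including charging everything at the last step. For a distribution $\lambda_t$ on $\mathcal J$, put $\ell_t:=\sum_j\lambda_{t,j}f_j$ and $y:=\sum_j\lambda_{t,j}y_j$.

A *tape* consists of one packet for each buffer. Given a tape and a pair $(x,a)$, let $x^+$ be the next history when the disturbance is read from the tape, and let $p:=p_t(b(x,a))$. For $u\in(0,1]$, start from $W_t(z,u):=0$ and define backwards
$$G(u):=y(x^+)+W_t(x^+,u),\qquad Q_t(x,a,u):=\begin{cases}G(u)+\frac1p\int_p^1G(u')\,du',&u\le p,\\ 0,&u>p,\end{cases}\tag{2}$$
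$$W_t(x,u):=-\frac1\eta\ln\sum_a\pi_t(a\mid x)\,e^{-\eta Q_t(x,a,u)}.\tag{3}$$
By induction, the values at $u$ involve only packets of buffers with $p_t(b)\ge u$. We draw $U_t$ uniformly from $(0,1]$. At every history $x$ of every step $h$, we set
$$\pi_{t+1}(a\mid x):=\Big(1-\frac1{HT}\Big)\pi_t(a\mid x)\,e^{-\eta\left(Q_t(x,a,U_t)-W_t(x,U_t)\right)}+\frac1{HT|\mathcal A_h|}.\tag{4}$$

**Pessimistic evaluation.** A rollout is aborted if it requests a buffer with $\kappa_t(b)=0$. For a $[0,1]$-valued function $g$, let $\hat g_t$ be its value on the rollout of round $t$, or $1$ if that rollout was aborted. For an interval $I$ of rounds, let $\bar\pi_I$ be the uniform mixture of $(\pi_t)_{t\in I}$, and let
$$\hat v_I:=\max_{j\in[m]}\sum_{t\in I}(\hat c_{j,t}-\tau_j)+\sqrt{|I|Z}.$$

---

**Algorithm 1: Rehearse**

**Input:** $(f_j)$, $T$, $\delta$, and a baseline $(\pi^0,\gamma)$.

**Initialization:** empty buffers, $n_1=0$, and uniform $\pi_1$ and $\lambda_1$.

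**For** $t=1,\dots,T$:

1. *(Rollout)* Simulate an episode of $\pi_t$. The first step that uses a buffer $b$ requests it, which adds one to its counter. If $\kappa_t(b)>0$, remove one packet from $b$ and read from it for the rest of this rollout. Otherwise abort.
2. *(Policy update)* Draw $U_t$. Remove a further packet from each buffer with $p_t(b)\ge U_t$, and apply (2)–(4).
3. *(Dual update)* Set $\displaystyle\lambda_{t+1,j}:=\Big(1-\frac1T\Big)\frac{\lambda_{t,j}e^{\beta\hat f_{j,t}}}{\sum_{j'}\lambda_{t,j'}e^{\beta\hat f_{j',t}}}+\frac1{T|\mathcal J|}$.
4. *(Deployment)* If $\kappa_{t+1}\ne\kappa_t$ or $t=T$, the rounds since the last deployment form a *block* $I$. Set $w_I:=\lceil(\hat v_I)_+/\gamma\rceil$. Execute the mixture $(|I|\bar\pi_I+w_I\pi^0)/(|I|+w_I)$ for $40(|I|+w_I)$ real episodes, and store their disturbances.

**Output:** $\hat\pi:=\bar\pi_{[T]}$ and $\hat\gamma:=-\hat v_{[T]}/T$.

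---

If a buffer lacks a packet that has to be removed, we say that a *shortage* occurs. The agent then plays an arbitrary fixed policy from that point on.

---

**Algorithm 2: OptPess-Rehearsal**

**Input:** $K,\delta,\pi^0,\gamma$. The run is cut off after $K$ real episodes.

1. *(Margin search)* For $T=2,4,8,\dots$, call Rehearse with confidence $\delta/(2T)$, baseline $(\pi^0,\gamma)$ and losses $f_j=(1+c_j-\tau_j)/2$, $j\in[m]$. Stop when its output satisfies $T\hat\gamma\ge3\Gamma(T,\delta/(2T))$.
2. *(Reward maximization)* Call Rehearse with $T=K$, confidence $\delta/2$, baseline $(\hat\pi,\hat\gamma)$ and losses
$$f_0=\frac{1+\hat\gamma(1-r)}3,\qquad f_j=f_0+\frac{c_j-\tau_j}3,\quad j\in[m].$$

---

**Theorem 3.1 (Zero violation).** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 2 has $Reg(K;c)=0$ and*
$$Reg(K;r)=\tilde{\mathcal O}\Big(\min\Big\{K,\ \frac{\sqrt{CK}}\rho+\frac C{\gamma\rho}\Big\}\Big).$$

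The next result uses a single constraint. It matches Theorem 3.1 whenever $\ln m=\mathcal O(D)$.

**Theorem 3.2 (Lower bound).** *There is an absolute constant $c_0>0$ with the following property. Fix action sets with $D\ge30$. Let $2\le N\le e^{D/2}$, $0<\gamma\le\rho_0\le1/16$ and $K\ge16$. Consider the instances with $m=1$, $\rho\ge\rho_0$ and a given baseline of margin at least $\gamma$. If an algorithm has zero violation with probability at least $7/8$ on each of them, then on one of them*
$$\mathbb E\,Reg(K;r)\ge c_0\min\Big\{K,\ \frac{\sqrt{NDK}}{\rho_0}+\frac{ND}{\gamma\rho_0}\Big\}.$$

**Computation.** At any given history, $\pi_t$ is evaluated by a finite recursion over the stored packets. This can take exponential time. With black-box access to $r$ that is unavoidable, because the reward may be hidden in one of $e^D$ action sequences.

In the tabular example, split the losses into their per-step terms. Each law is drawn at most once per episode, so $Q_t$, $W_t$ and $\pi_t$ depend on the history only through the step and the state. The functions of $u$ are piecewise constant with at most $L$ pieces. The algorithm then runs in polynomial time and executes mixtures of Markov policies and the baseline.

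## 4 Bounded constraint violation case

Without a baseline, we run Algorithm 2 with $w_I:=0$ throughout the margin search. The second phase is unchanged, since it uses the baseline found by the first.

**Theorem 4.1 (Bounded violation).** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, this algorithm has*
$$Reg(K;r)=\tilde{\mathcal O}\big(\sqrt{CK}/\rho\big),\qquad Reg(K;c)=\tilde{\mathcal O}(C/\rho),$$
*and every episode after the first $\tilde{\mathcal O}(C/\rho^2)$ is safe. The last two bounds, including their logarithmic factors, do not depend on $K$.*

**Theorem 4.2 (Lower bounds).** *Let $D,N,\rho_0$ be as in Theorem 3.2, and let $K\ge ND/\rho_0^2$. Consider the instances with $m=1$, $\rho\ge\rho_0$ and no baseline. For an absolute constant $c_0>0$:*

1. *Every algorithm has $Reg(K;c)\ge c_0ND/\rho_0$ with probability at least $1/7$ on some instance.*
2. *If an algorithm has $Reg(K;c)\le c_0\sqrt{NDK}$ with probability at least $7/8$ on every instance, then $\mathbb E\,Reg(K;r)\ge c_0\sqrt{NDK}/\rho_0$ on some instance.*

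## 5 Regret and constraint violation analysis

This section derives Theorems 3.1 and 4.1 from four lemmas. Appendix A defines the good event, Appendix B proves the lemmas, and Appendix C proves the lower bounds.

### 5.1 Analysis of Rehearse (Algorithm 1)

Fix one call and ignore the cutoff at $K$ episodes. Give each buffer $(i,l)$ its own infinite i.i.d. sequence with law $P_i$. Whenever a real draw is to be appended to a buffer, let it be the next term of that buffer's sequence. This realizes the true environment.

The *ideal run* performs steps 1–3 by reading these sequences in order, whether or not the terms have been appended yet. It does not depend on how real episodes unfold, so each packet that it removes is fresh. The actual run coincides with it until a shortage occurs.

For the analysis, complete each aborted rollout to a trajectory $z_t$ using independent auxiliary draws. Complete the packets of step 2 to a full tape in the same way. Let $\mathcal F_t$ be generated by the first $t$ ideal rounds, and write $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. Given $\mathcal F_{t-1}$, the trajectory $z_t$ is distributed as an episode of $\pi_t$. The tape has independent entries with the correct laws, and it is independent of $U_t$.

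Let $\mathcal B_t$ be the set of buffers from which rollout $t$ removes a packet, and put
$$\chi_t:=\mathbb 1\{\text{rollout }t\text{ aborts}\}+\eta+\eta\sum_{b\in\mathcal B_t}\frac1{p_t(b)}.$$
The following lemma takes the place of a uniform confidence bound. Here $\mathbb E_{\pi^*}$ integrates over an independent trajectory of $\pi^*$ in the true system.

**Lemma 5.1.** *In the ideal run, for every policy $\pi^*$ and every $t$,*
$$\mathbb E_t\,\mathbb E_{\pi^*}\sum_{h=1}^H\big(Q_t(x_h,a_h,U_t)-W_t(x_h,U_t)\big)\le V^{\pi^*}(\ell_t)-\mathbb E_tW_t(x_1,U_t),\tag{5}$$
$$\mathbb E_tW_t(x_1,U_t)\ge V^{\pi_t}(\ell_t)-\mathbb E_t\chi_t.\tag{6}$$

Inequality (5) has no error term. All the error is in (6), where it is measured along the learner's own rollouts and can be bounded by counting. Let $Y_t:=V^{\pi_t}(\ell_t)-F^*$.

**Lemma 5.2.** *In the ideal run, $\mathbb E\big[\sum_{\sigma<t\le\sigma'}Y_t\mid\mathcal F_\sigma\big]\le R$ for all stopping times $\sigma\le\sigma'\le T$.*

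The remaining lemmas hold on an event $\mathcal E$ of probability at least $1-\delta$.

**Lemma 5.3.** *On $\mathcal E$ no shortage occurs. This also holds if every $w_I$ is set to $0$.*

**Lemma 5.4.** *Let $\Gamma=\Gamma(T,\delta)$. On $\mathcal E$,*
$$\sum_{\text{blocks }I}|I|\big(F(\bar\pi_I)-F^*\big)\le\Gamma.\tag{7}$$
*Moreover, there are numbers $\psi_I\le\Gamma$, with $\sum_{\text{blocks }I}(\psi_I+1)\le\Gamma$, such that every interval $I$ satisfies*
$$0\le\hat v_I+|I|\operatorname{mar}(\bar\pi_I)\le\psi_I.\tag{8}$$

### 5.2 Analysis of OptPess-Rehearsal (Algorithm 2)

The confidence levels of all calls sum to at most $\delta$. We work on the intersection of their good events.

**Constraint violation analysis.** Consider a call whose baseline $\pi^0$ has margin at least $\gamma$. The margin is concave under mixtures, and (8) gives
$$|I|\operatorname{mar}(\bar\pi_I)+w_I\operatorname{mar}(\pi^0)\ge-\hat v_I+(\hat v_I)_+\ge0 .$$
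Hence every episode of that call is safe. Since $\gamma\le1$, (8) also gives
$$\gamma w_I\le|I|\big(-\operatorname{mar}(\bar\pi_I)\big)_++\psi_I+1.\tag{9}$$

**Margin search.** Write $\Gamma_T:=\Gamma(T,\delta/(2T))$. In this phase $2(F(\pi)-F^*)=\rho-\operatorname{mar}(\pi)$. By (7), each call satisfies
$$\sum_I|I|\big(-\operatorname{mar}(\bar\pi_I)\big)_+\le\sum_I|I|\big(\rho-\operatorname{mar}(\bar\pi_I)\big)\le2\Gamma_T.\tag{10}$$
Concavity gives $T\operatorname{mar}(\hat\pi)\ge T\rho-2\Gamma_T$. Applying (8) to $I=[T]$, we get
$$\rho-3\Gamma_T/T\le\hat\gamma\le\operatorname{mar}(\hat\pi).$$
At termination, therefore, $\operatorname{mar}(\hat\pi)\ge\hat\gamma\ge\rho/2$. The second phase thus has a valid baseline and is safe.

The search ends no later than the first power of two $T^*$ with $T^*\rho\ge6\Gamma_{T^*}$. By (1),
$$T^*=\tilde{\mathcal O}(C/\rho^2),\qquad \sum_{T=2,4,\dots,T^*}\Gamma_T=\tilde{\mathcal O}(C/\rho),\tag{11}$$
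and neither quantity depends on $K$.

**Regret of reward analysis.** In the second phase,
$$3F(\pi)=1+\hat\gamma\big(1-V^\pi(r)\big)+\big(-\operatorname{mar}(\pi)\big)_+ .$$
Restricting the infimum to safe policies shows that $3F^*\le1+\hat\gamma(1-V^*)$. Every executed policy is safe, so its reward gap is nonnegative. By (9), with $\hat\gamma$ in place of $\gamma$, the deployment of block $I$ has regret at most
$$40\Big(|I|\big(V^*-V^{\bar\pi_I}(r)\big)+w_I\Big)\le\frac{40}{\hat\gamma}\Big(3|I|\big(F(\bar\pi_I)-F^*\big)+\psi_I+1\Big).$$
By Lemma 5.4, the regret of the whole phase is at most
$$\frac{160\,\Gamma(K,\delta/2)}{\hat\gamma}=\tilde{\mathcal O}\Big(\frac{\sqrt{CK}+C}{\rho}\Big).\tag{12}$$
The uncut phase lasts at least $40K$ episodes, and cutting it off can only lower its regret.

**Proof of Theorem 3.1.** Both phases are safe. By (9) and (10), each call in the margin search has $\sum_Iw_I\le3\Gamma_T/\gamma$. By (11) and $\gamma\le\rho$, the search takes at most
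$$40\sum_{T=2,4,\dots,T^*}\big(T+3\Gamma_T/\gamma\big)=\tilde{\mathcal O}\big(C/(\gamma\rho)\big)$$
episodes, each with regret at most $1$. Add (12), and note that the regret never exceeds $K$. ∎

**Proof of Theorem 4.1.** The search now takes at most $80T^*$ episodes. By (10) and (11), its violation is at most $80\sum_T\Gamma_T=\tilde{\mathcal O}(C/\rho)$. All later episodes are safe. By (12), the regret is $\tilde{\mathcal O}(\sqrt{CK}/\rho+C/\rho^2)$, and it is also at most $K$. Finally, $\min\{K,C/\rho^2\}\le\sqrt{CK}/\rho$. ∎

## 6 Concluding remarks

We have determined, up to logarithmic factors, the statistical cost of safe learning in systems driven by finitely many unknown laws. It depends on the number of laws and the length of the decision sequence, and only logarithmically on the number of constraints. The agent does not need to estimate the laws or evaluate all policies. Natural next steps are laws that vary continuously with the state, and efficient implementations of (4) for structured continuous systems.

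## References

[1] T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, C. Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. NeurIPS, 2021.

[2] E. Altman. *Constrained Markov Decision Processes.* 1999.

[3] Y. Efroni, S. Mannor, M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189.

[4] A. Bura et al. DOPE: Doubly optimistic and pessimistic exploration for safe reinforcement learning. NeurIPS, 2022.

[5] K. Yu, D. Lee, W. Overman, D. Lee. Improved regret bound for safe reinforcement learning via tighter cost pessimism and reward optimism. arXiv:2410.10158.

[6] F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti. Learning adversarial MDPs with stochastic hard constraints. ICML, 2025.

[7] Q. Zuo, F. E. Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153.

[8] T. Kitamura et al. Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. NeurIPS, 2025.

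[9] C. Liu, Y. Li, L. F. Yang. Near-optimal sample complexity for online constrained MDPs. arXiv:2602.15076.

[10] C. Lu, H. Yi. Learning chance-constrained MDPs with Bellman distributional certificates. arXiv:2609.30856.

[11] J. Wan, S. R. Sinclair, D. Shah, M. J. Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557.

[12] M. Alharbi, M. Roozbehani, M. Dahleh. Sample efficient reinforcement learning with partial dynamics knowledge. arXiv:2312.12558.

[13] C. Pla, H. Richard, M. Abeille, V. Perchet. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170.

[14] A. Agarwal, R. Ghuge, V. Nagarajan, Z. Zhuo. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427.

[15] Z. Zhuo, V. Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446.

[16] T. Hu, R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.

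[17] T. Harada, Y. Kawase, H. Sumita. Beyond monotonicity: Stochastic online optimization under semi-bandit feedback. arXiv:2611.02739.

[18] M. Kearns, Y. Mansour, A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

[19] A. Y. Ng, M. I. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. UAI, 2000.

[20] T. Mandel, Y.-E. Liu, E. Brunskill, Z. Popović. Offline evaluation of online reinforcement learning algorithms. AAAI, 2016.

[21] T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

[22] E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.

[23] T. Kozuno, P. Ménard, R. Munos, M. Valko. Learning in two-player zero-sum partially observable Markov games with perfect recall. NeurIPS, 2021.

[24] C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

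[25] M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[26] H. Chen, Y. He, C. Zhang. On interpolating experts and multi-armed bandits. ICML, 2024.

# Appendix

## A High probability good event $\mathcal E$

Fix a call of Rehearse. Let $d^\pi(b)$ be the probability that an episode of $\pi$ uses buffer $b$. Define $\mathcal E$ as the intersection of the following events. Event (E4) concerns the real episodes, and the others concern the ideal run.

* **(E1)** $\big|\sum_{t\in I}(g_t(z_t)-V^{\pi_t}(g_t))\big|\le\sqrt{|I|Z}$ for every interval $I$ and each of the sequences $g_t=f_j$, $g_t=c_j$ and $g_t=\ell_t$.
* **(E2)** For each power of two $\kappa\in[8L,T]$, at most $2\kappa$ rounds have $U_t\le\kappa/T$.
* **(E3)** $n_t(b)\le2\sum_{s<t}d^{\pi_s}(b)+L$ for all $b$ and $t$.
* **(E4)** For all $b$ and $k$, at least $\frac12\sum_{k'\le k}d^{\pi^{k'}}(b)-L$ of the first $k$ real episodes of the call use $b$.
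* **(E5)** If $\sum_{t\in I}Y_t\ge-R$ for all intervals $I$, then $\sum_{t\le T}Y_t\le5LR$.

**Lemma A.1.** $\mathbb P(\mathcal E)\ge1-\delta$.

*Proof.* Note that $e^{-L}\le2^{-L}=\delta/(8\bar NHT)\le\delta/(16\bar N)$.

By the Azuma–Hoeffding inequality, (E1) fails with probability at most $(2m+2)T^2\cdot2e^{-2Z}\le\delta/16$. By the Chernoff bound, (E2) fails with probability at most $Le^{-8L/3}\le\delta/16$.

By Lemma D.1, each of (E3) and (E4) fails with probability at most $\bar Ne^{-L}\le\delta/16$. For (E3), the increment of $n_t(b)$ has conditional mean at most $d^{\pi_t}(b)$. For (E4), we use the filtration of the actual agent. That agent reads only terms already appended, so the draws of its next real episode are fresh.

By Lemmas 5.2 and D.2, (E5) fails with probability at most $2^{-\lfloor L\rfloor}\le\delta/8$. A union bound completes the proof. ∎

## B Details of analysis for Rehearse

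### B.1 Proof of Lemma 5.1

Condition on $\mathcal F_{t-1}$ and drop the index $t$. The functions $G$, $Q$ and $W$ are bounded and nonnegative. Integrals are with respect to $u$, over $(0,1]$ unless limits are shown.

**Proof of (5).** For a fixed history $x$, let $\bar W(x):=\mathbb E\,W(x,U)$, where the expectation is over $U$ and the tape.

Fix $(x,a)$, and suppose that it triggers the $q$-th draw from $P_i$. Every later draw from $P_i$, along any continuation, has rank greater than $q$. Hence, for each fixed $\xi$, the function $W((x,a,\xi),\cdot)$ does not involve the tape entry read at $(x,a)$. That entry has law $P_i$ and is independent of the others.

By (2), $\int Q(x,a,\cdot)$ equals $\int G$ if $p>0$, and equals $0$ otherwise. Therefore
$$\mathbb E\,Q(x,a,U)\le\mathbb E_{\xi\sim P_i}\big[y(x,a,\xi)+\bar W(x,a,\xi)\big].$$
By Fubini's theorem, the left side of (5) is at most
$$\mathbb E_{\pi^*}\sum_{h=1}^H\big(y(x_{h+1})+\bar W(x_{h+1})-\bar W(x_h)\big)=V^{\pi^*}(\ell)-\bar W(x_1).$$

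**Proof of (6).** Fix the tape. Let $\mathbb E'$ denote expectation over the actions of $\pi$ when all disturbances are read from the tape.

*Step 1: an upper bound on partial integrals.* For $u_0\in[0,1)$, let $B_{u_0}(x)$ be the $\mathbb E'$-expected stage loss collected from $x$ strictly before the first step with $p\le u_0$. If there is no such step, the loss is collected to the end. We claim that
$$\int_{u_0}^1W(x,\cdot)\le B_{u_0}(x).\tag{13}$$
Jensen's inequality gives $W(x,u)\le\sum_a\pi(a\mid x)Q(x,a,u)$. If $p\le u_0$, then $\int_{u_0}^1Q=0$. Otherwise,
$$\int_{u_0}^1Q=\int_{u_0}^pG+\frac{p-u_0}p\int_p^1G\le y(x^+)+\int_{u_0}^1W(x^+,\cdot).$$
Backward induction proves (13). Stage losses sum to at most $1$ along every trajectory, so the case $u_0=0$ gives $\int G\le1$.

*Step 2: a one-step lower bound.* Let $\phi(s):=(1-e^{-\eta s})/\eta$. For $s,s'\ge0$,
$$\phi(s)\le s,\qquad \phi(s+s')\ge\phi(s)+s'-\eta s'(s+s').$$
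The second inequality holds because $\phi'\ge1-\eta(s+s')$ on $[s,s+s']$. By (3),
$$\phi(W(x,u))=\sum_a\pi(a\mid x)\,\phi(Q(x,a,u)).$$

Suppose that $p>0$, and put $\bar G:=\int_p^1G$. Using $\bar G\ge\int_p^1\phi(G)$ and $\int G\le1$, we obtain
$$\int\phi(Q)=\int_0^p\phi\Big(G+\frac{\bar G}p\Big)\ge\int_0^p\phi(G)+\bar G-\frac{\eta\bar G}p\Big(\int_0^pG+\bar G\Big)\ge\int\phi(G)-\frac{\eta\bar G}p .$$
The same inequality for $\phi$, with $s'=y(x^+)$, gives
$$\int\phi(G)\ge\int\phi(W(x^+,\cdot))+(1-\eta)\,y(x^+).$$

*Step 3: summing along the trajectory.* Write $p_h$ and $\bar G_h$ for the values at $(x_h,a_h)$. Let $h^\dagger$ be the first step with $p_h=0$, or $H+1$ if there is none. Since $Q=0$ when $p=0$, iterating Step 2 gives
$$\int W(x_1,\cdot)\ge\int\phi(W(x_1,\cdot))\ge\mathbb E'\sum_{h<h^\dagger}\Big((1-\eta)\,y(x_{h+1})-\frac{\eta\bar G_h}{p_h}\Big).$$

By (13), $\bar G_h\le y(x_{h+1})+B_{p_h}(x_{h+1})$. This is at most the conditional expectation, given $(x_h,a_h)$, of the loss collected from step $h$ until just before the same buffer is next used. For a fixed buffer these stretches are disjoint, so their losses sum to at most $1$. Consequently,
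$$\int W(x_1,\cdot)\ge\mathbb E'\Big[\ell(z)-\mathbb 1\{h^\dagger\le H\}-\eta-\eta\sum_{b\text{ used before }h^\dagger}\frac1{p(b)}\Big].$$
No tape entry is read twice along a trajectory. After averaging over the tape, $z$ therefore has the law of $z_t$, and the right side becomes $V^{\pi_t}(\ell_t)-\mathbb E_t\chi_t$. ∎

### B.2 Proof of Lemma 5.2

Each abort increments a counter that is below the least power of two that is at least $8L$. There are therefore at most $16\bar NL$ aborts.

For each buffer $b$, the sequence $\kappa_t(b)$ takes at most $\log_2T$ positive values. While it equals $\kappa>0$, at most $\kappa$ rollouts request $b$, and each has $1/p_t(b)=T/\kappa$. Thus, on every sample path,
$$\sum_{t\le T}\chi_t\le16\bar NL+\eta T(1+\bar N\log_2T)\le16\bar NL+\eta T\bar NL.\tag{14}$$

Fix a policy $\pi^*$ and define $\Phi_t:=\mathbb E_{\pi^*}\sum_h\ln\pi_t(a_h\mid x_h)$. Steps with a single action contribute zero. There are at most $D/\ln2$ other steps, and at each of them $\pi_t\ge1/(HT|\mathcal A_h|)$. Hence
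$$-DL\le-D\big(1+\log_2(HT)\big)\le\Phi_t\le0 .$$
Combine (4), (5) and (6) with $H\ln(1-1/(HT))\ge-2/T$ and $V^{\pi^*}(\ell_t)\le F(\pi^*)$. This gives
$$\mathbb E_t[\Phi_{t+1}-\Phi_t]\ge-\frac2T+\eta\big(V^{\pi_t}(\ell_t)-F(\pi^*)-\mathbb E_t\chi_t\big).$$
Optional stopping and (14) yield
$$\mathbb E\Big[\sum_{\sigma<t\le\sigma'}Y_t\,\Big|\,\mathcal F_\sigma\Big]\le\frac{DL+2}\eta+\eta T\bar NL+16\bar NL+T\big(F(\pi^*)-F^*\big).$$
Since $DL\ge4\ln2>2$, the first three terms total at most $3L\sqrt{\bar NDT}+16\bar NL\le R$. Now let $F(\pi^*)$ decrease to $F^*$ along a sequence of policies. ∎

### B.3 Proof of Lemma 5.3

We use induction on the blocks. Suppose that no shortage occurred before a block starting at round $t_0$. Fix a buffer $b$ and let $\kappa:=\kappa_{t_0}(b)$. If $\kappa=0$, nothing is removed from $b$ during the block, so assume $\kappa\ge8L$.

*Demand.* At the end of the block, the counter of $b$ is at most $2\kappa$. All rollouts up to that time therefore remove at most $2\kappa$ packets. Since $\kappa_t(b)\le\kappa$ up to that time, (E2) shows that the policy updates remove at most $2\kappa$ more.

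*Supply.* By (E3),
$$\Sigma:=\sum_{t<t_0}d^{\pi_t}(b)\ge\frac{\kappa-L}2\ge\frac{7\kappa}{16}.$$
In the earlier deployments, each $\pi_t$ with $t<t_0$ received total mixture weight $40$, whatever the values of $w_I$. By (E4), at least $20\Sigma-L\ge8\kappa$ real episodes used $b$ before the block. They supplied at least $4\kappa$ packets, which covers the demand. ∎

### B.4 Proof of Lemma 5.4

Let $\operatorname{ab}(I)$ count the aborted rollouts in $I$, and define
$$\psi_I:=Z/\beta+\beta|I|+2\sqrt{|I|Z}+\operatorname{ab}(I).$$
For any family of at most $\bar NL$ disjoint intervals, the Cauchy–Schwarz inequality gives
$$\sum_I\psi_I\le4\sqrt{\bar NLZT}+16\bar NL\le R.\tag{15}$$
There are at most $1+\bar N\log_2T\le\bar NL\le R$ blocks. This proves the stated bounds on $\psi_I$.

For every $[0,1]$-valued $g$,
$$g(z_t)\le\hat g_t\le g(z_t)+\mathbb 1\{\text{rollout }t\text{ aborts}\}.\tag{16}$$
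Applying (16) and (E1) to the costs proves (8).

For (7), let $\hat\ell_t:=\sum_j\lambda_{t,j}\hat f_{j,t}$. Hoeffding's lemma and the dual update give
$$\ln\lambda_{t+1,j}-\ln\lambda_{t,j}\ge-2/T+\beta(\hat f_{j,t}-\hat\ell_t)-\beta^2/8 .$$
All weights lie in $[1/(T|\mathcal J|),1]$, and $\ln(T|\mathcal J|)+2\le Z$. Summing over any interval $I$, we get
$$\sum_{t\in I}(\hat f_{j,t}-\hat\ell_t)\le Z/\beta+\beta|I|\qquad\text{for all }j.$$
Combine this with (16) and (E1), and maximize over $j$. The result is
$$0\le|I|\big(F(\bar\pi_I)-F^*\big)\le\sum_{t\in I}Y_t+\psi_I.\tag{17}$$
By (15) and (17), every interval has $\sum_{t\in I}Y_t\ge-R$. Event (E5) then gives $\sum_{t\le T}Y_t\le5LR$. Summing (17) over the blocks bounds the left side of (7) by $5LR+R\le\Gamma$. ∎

## C Details of analysis for the lower bounds

### C.1 The instances

Let $N':=N-1$ and $M:=\lfloor e^{D/2}\rfloor$. Then $M\ge2^{20}$ and $N'\ln M=\Theta(ND)$. There are $e^D\ge N'M+1$ action sequences. Label $N'M$ of them by the pairs $(i,u)\in[N']\times[M]$ and call them *tries*. Call the others *abstentions*.

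Let $\Xi=\{0,1\}^M$. The last draw of try $(i,u)$ comes from $P_i$. Every other draw comes from $P_N$, which is a fixed point mass. Choose
$$0<\epsilon\le1/8,\qquad 0\le s\le\epsilon/2,\qquad|\nu|\le1/16,\qquad\tau_1:=1/2-\epsilon+s.$$
Try $(i,u)$ has reward $1$, and its cost is coordinate $u$ of its last draw. An abstention has reward $0$ and cost $\tau_1-\nu$.

Under $\mathbb P_0$, all coordinates of $P_1,\dots,P_{N'}$ are independent fair bits. Instance $\mathbb P_{iu}$ differs only in that coordinate $u$ of $P_i$ has mean $1/2-\epsilon$. In this instance we call $(i,u)$ the *right* try. It has $V^*=1$ and $\rho=\max\{s,\nu\}$.

Let $\theta_k$ and $\theta_k^*$ be the probabilities that $\pi^k$ makes a try and the right try, respectively. Then
$$Reg(K;r)=\sum_k(1-\theta_k),\qquad-\operatorname{mar}(\pi^k)=(\epsilon-s)\theta_k-\epsilon\theta_k^*-\nu(1-\theta_k).\tag{18}$$

**Lemma C.1.** *Let $n_0\le N'\ln M/(64\epsilon^2)$ be a positive multiple of $8$. Let $E_{iu}$ be the event that at least $n_0/8$ of the first $n_0$ tries equal $(i,u)$, counting all tries if fewer are made. For every algorithm, some $(i,u)$ has $\mathbb P_{iu}(E_{iu})\le1/4$.*

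*Proof.* Put $n_1:=\lfloor\ln M/(8\epsilon^2)\rfloor$. Let $T_i$ count the draws from $P_i$ among the first $n_0$ tries. The events $\{T_i>n_1\}$ and $E_{iu}\cap\{T_i\le n_1\}$ depend on the sample sequence of $P_i$ only through its first $n_1$ terms.

Let $\Lambda_{iu}$ be the likelihood ratio of $\mathbb P_{iu}$ to $\mathbb P_0$ on those terms. Under $\mathbb P_0$, these ratios are independent across $u$. They have mean $1$ and second moment $(1+4\epsilon^2)^{n_1}\le\sqrt M$. Hence
$$\mathbb E_0\Big|\frac1M\sum_u\Lambda_{iu}-1\Big|\le M^{-1/4}.$$
Since $\sum_iT_i\le n_0$, Markov's inequality gives
$$\frac1{N'M}\sum_{i,u}\mathbb P_{iu}(T_i>n_1)\le\frac{n_0}{N'(n_1+1)}+M^{-1/4}\le\frac18+M^{-1/4}.$$
At most eight of the events $E_{iu}$ can occur together. Two applications of the Cauchy–Schwarz inequality give
$$\frac1{N'M}\sum_{i,u}\mathbb P_{iu}(E_{iu},\,T_i\le n_1)\le\frac{M^{1/4}}{N'M}\sum_{i,u}\sqrt{\mathbb P_0(E_{iu})}\le M^{1/4}\sqrt{\frac8{N'M}}\le3M^{-1/4}.$$
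The two bounds sum to at most $1/4$. ∎

**Lemma C.2.** *Suppose in addition that $\nu>0$ and $n_0\le K/2$. If $Reg(K;c)\le B$ with probability at least $7/8$ in the instance given by Lemma C.1, then in that instance*
$$\mathbb E\,Reg(K;r)\ge\min\Big\{\frac K{16},\ \frac{\epsilon n_0/8-B}{\nu}\Big\}.$$

*Proof.* Assume that $\mathbb E\,Reg(K;r)<K/16$. This expectation equals the expected number of abstentions. By Markov's inequality, the probability of making fewer than $n_0$ tries is at most $1/8$.

Call episode $k\le K$ *active* if $Reg(k;c)\le B$ and the earlier episodes contain fewer than $n_0$ tries and fewer than $n_0/8$ right tries. Active episodes form an initial segment. Whether an episode is active is determined before it is run.

The active episodes contain at most $n_0/8$ right tries. They contain exactly $n_0$ tries unless $E_{iu}$ occurs, the violation exceeds $B$, or fewer than $n_0$ tries are made in total. These three events have total probability at most $1/4+1/8+1/8=1/2$.

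Summing (18) over the active episodes and taking expectations, we obtain
$$\frac\epsilon2\cdot\frac{n_0}2-\epsilon\cdot\frac{n_0}8\le B+\nu\,\mathbb E\,Reg(K;r).\qquad∎$$

### C.2 Proofs of Theorems 3.2 and 4.2

In each case below, let $n_0$ be the largest multiple of $8$ not exceeding $\min\{K/2,\ N'\ln M/(64\epsilon^2)\}$. This minimum is at least $8$, so $n_0$ is at least half of it. When a baseline is required, it is a fixed abstention.

**The square-root term.** Take $s=0$, $\nu=\rho_0$ and $\epsilon=\frac18\min\{1,\sqrt{N'\ln M/K}\}$. Then $n_0\ge K/4$ and $\epsilon n_0=\Omega(\min\{K,\sqrt{NDK}\})$. Lemma C.2 with $B=0$ gives expected regret $\Omega(\min\{K,\sqrt{NDK}/\rho_0\})$.

If $K\ge ND/\rho_0^2$, then $K\ge\sqrt{NDK}/\rho_0$. The same lemma with $B=c_0\sqrt{NDK}$ and small $c_0$ proves part 2 of Theorem 4.2.

**The additive term.** Take $s=\rho_0$, $\epsilon=2\rho_0$ and $\nu=\gamma$. Since $\gamma\le\rho_0$, Lemma C.2 with $B=0$ gives expected regret $\Omega(\min\{K,ND/(\gamma\rho_0)\})$. Taking the larger of the two zero-violation bounds proves Theorem 3.2.

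**The violation.** Take $s=\rho_0$, $\epsilon=2\rho_0$ and $\nu=-\rho_0$, and let $K\ge ND/\rho_0^2$. Then $n_0=\Theta(ND/\rho_0^2)$, and (18) becomes $-\operatorname{mar}(\pi^k)=\rho_0(1-2\theta_k^*)$.

In the instance of Lemma C.1, the first $n_0$ episodes contain at most $n_0/8+n_0/4$ right tries in expectation. Thus $Reg(n_0;c)$ lies in $[0,\rho_0n_0]$ and has mean at least $\rho_0n_0/4$. It is therefore at least $\rho_0n_0/8=\Omega(ND/\rho_0)$ with probability at least $1/7$. This proves part 1 of Theorem 4.2. ∎

## D Other supporting lemmas

**Lemma D.1.** *Let $X_1,X_2,\dots\in\{0,1\}$ be adapted, with conditional means $\mu_1,\mu_2,\dots$. Each of the following holds for all $k$ simultaneously with probability at least $1-e^{-L}$:*
$$\sum_{s\le k}X_s\le2\sum_{s\le k}\mu_s+L,\qquad\sum_{s\le k}X_s\ge\frac12\sum_{s\le k}\mu_s-L.$$

*Proof.* Since $e-1\le2$ and $1-e^{-1}\ge1/2$, both $\exp\sum_{s\le k}(X_s-2\mu_s)$ and $\exp\sum_{s\le k}(\mu_s/2-X_s)$ are supermartingales. Apply Ville's maximal inequality. ∎

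The last lemma is a variant of the restarting argument in Khasminskii's lemma.

**Lemma D.2.** *Let $Y_1,\dots,Y_T$ be adapted, with $|Y_t|\le R$. Suppose that $\mathbb E[\sum_{\sigma<t\le\sigma'}Y_t\mid\mathcal F_\sigma]\le R$ for all stopping times $\sigma\le\sigma'\le T$. Then, for every integer $k\ge1$,*
$$\mathbb P\Big(\sum_{t\in I}Y_t\ge-R\text{ for all intervals }I,\ \text{ and }\sum_{t\le T}Y_t\ge5kR\Big)\le2^{-k}.$$

*Proof.* Put $\sigma_0:=0$. Let $\sigma_{i+1}$ be the first $t>\sigma_i$ at which the sum over $(\sigma_i,t]$ leaves $[-R,4R)$, or $T$ if there is none. Let $S_i$ be the sum over $(\sigma_i,\sigma_{i+1}]$, so that $-2R\le S_i<5R$.

Markov's inequality for $S_i+2R$ gives $\mathbb P(S_i\ge4R\mid\mathcal F_{\sigma_i})\le1/2$. Hence $S_0,\dots,S_{k-1}$ are all at least $4R$ with probability at most $2^{-k}$.

Suppose instead that $S_i<4R$ for some $i<k$, and that all interval sums are at least $-R$. Then this stage exits neither above nor below, so $\sigma_{i+1}=T$. The total sum is then less than $5kR$. ∎
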